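\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newcommand{\ar}{\leftarrow}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\off}{\mathit{off}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{The Grounding Bottleneck Is Inherent for Propagation-Preserving\\
Translations of Answer Set Programming Modulo Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Answer Set Programming Modulo Theories (ASPMT) is motivated by the
cost of grounding a numeric fluent over its value domain. Writing the
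values in binary removes this cost but weakens propagation. We prove
that, in general, no encoding is both compact and as strong as
interval propagation. For every $0<\varepsilon<1$, all large $W$ and
all $T\le W$, we construct a tight ASPMT program with
$T\cdot\mathrm{polylog}\,W$ rules and values in $\{0,\dots,W\}$ on
which one pass of interval propagation detects every inconsistent
partial choice of actions. Every tight ground normal program or set of
clauses that loses no solution and detects these conflicts by unit
propagation has size greater than $TW^{1-\varepsilon}$, whatever
auxiliary atoms it uses. This nearly matches the order encoding. For
nontight normal programs with unfounded set propagation, the same bound
holds for the size of the program times the size of its largest
strongly connected component. The bounds use no complexity-theoretic
assumption. They extend to a trade-off between size and backtracking
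search without learning.
\end{abstract}

\section{Introduction}\label{sec:intro}

An answer set solver works on a ground program. If a fluent takes
values in $\{0,\dots,W\}$ at each of $T$ steps, then the usual
grounding creates about $TW$ atoms for it. \citet{bl13} introduced
Answer Set Programming Modulo Theories (ASPMT) to avoid the factor
$W$. They showed that completion turns tight ASPMT programs into SMT
instances. In their leaking bucket experiment, where $T=W$, the ground
program grows quadratically and the SMT instance grows linearly. Such
an experiment compares SMT with one particular way of grounding. It
does not tell us whether the bottleneck is due to that way of grounding
or to grounding as such.

There are two familiar groups of encodings. The first spends an atom on
each value. It includes the order encoding, on which unit propagation
reproduces reasoning about bounds \citep{tamura09,drescher10}. The
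second writes numbers in binary, which replaces $W$ by $\log W$, but a
bound on a number need not fix any of its bits. Sometimes the two
advantages can be combined. A single sum of conditional increments,
compared with a threshold, has an encoding that propagates fully and
whose size is polynomial in the number of increments and in $\log W$
\citep{beimel06,bailleux09}. If this were possible in general, then a
better grounder could compile interval reasoning away.

This paper shows that it is not possible, and that the order encoding
is nearly optimal in the worst case. We construct tight ASPMT programs
with $T\cdot\mathrm{polylog}\,W$ rules, for large $W$ and any $T\le W$,
that use only conditional increments, maxima, minima and upper limits.
One pass of interval propagation decides whether a partial choice of
actions extends to a stable model. Any tight ground normal program that
keeps all solutions and finds the same conflicts by propagation must
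have size greater than
\[
   T\cdot W^{1-\varepsilon}.
\]
For $T=1$ this is an exponential gap between ASPMT and its groundings.
For $T=W$ it shows that nearly quadratic growth can be unavoidable.
The bound allows arbitrary auxiliary atoms and unlimited preprocessing,
and it holds even if only a small fraction of an explicit set of
conflicts has to be found.

Two limits of the result should be noted. For nontight ground programs
the bound is divided by the size of the largest strongly connected
component, which still leaves a lower bound of
$W^{(1-\varepsilon)/2}$. Also, the result is about propagation and about
search without learning. We prove no bound on the running time of a
solver that learns clauses.

Section~\ref{sec:aspmt} reviews ASPMT and defines the fragment that we
use. Section~\ref{sec:ground} states the bounds and reduces them to a
question about definite programs. Section~\ref{sec:hard} constructs the
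hard programs, and Section~\ref{sec:proof} proves the lower bound.
Section~\ref{sec:comparison} compares the result and its proof with
earlier work. Throughout, $\log$ has base~$2$.

\section{A Monotone Fragment of ASPMT}\label{sec:aspmt}

\subsection{Review of Completion}

We need only a special case of the functional stable model semantics.
The background theory is the theory of integers, and the intensional
constants are integer-valued object constants. There are also
nonintensional propositional constants, which we call \emph{actions}.
A program consists of constraints $\bot\ar G$ and rules $f=x\ar G$,
where $f$ is intensional and $x$ is a variable.

Let $G_f$ be the disjunction of the bodies of the rules for $f$. The
program is \emph{tight} if the intensional constants can be ordered so
that $f$ comes after every intensional constant that occurs in $G_f$
outside all negations and antecedents of implications. The stable models
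of a tight program are exactly the interpretations that satisfy its
constraints and the sentences
\[
   \forall x\,(f=x\leftrightarrow G_f).
\]
This is the theorem on completion \citep[Theorem~2]{bl13}, together
with the theorem on constraints \citep[Theorem~1]{bl19}.

\subsection{Counter Networks and Interval Propagation}

A \emph{counter network} is a program that defines its intensional
constants one after another, each in one of three ways. Below, each of
$f_1$ and $f_2$ is an earlier constant or the numeral $0$. A
\emph{conditional increment}, with an action $p$ and an integer
$c\ge0$, is
\[
\begin{array}{rcl}
   f=x &\ar& f_1=x-c\ \land\ p,\\
   f=x &\ar& f_1=x\ \land\ \neg\neg(f=x).
\end{array}
\]
A \emph{maximum} is
\[
\begin{array}{rcl}
   f=x &\ar& f_1=x\ \land\ f_1\ge f_2,\\
   f=x &\ar& f_2=x\ \land\ f_1< f_2,
\end{array}
\]
and a \emph{minimum} is the same with the comparisons reversed. The
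network may also contain constraints $\bot\ar f\ge K$ for positive
integers $K$. Conditional increments and maxima are the kinds of laws
that govern the motors and the coupled gears in the Gears World of
\citet{bl13}.

A counter network is tight. The completion of a conditional increment
says that $f=f_1+c$ if $p$ holds and $f=f_1$ otherwise. The other two
definitions give $f=\max(f_1,f_2)$ and $f=\min(f_1,f_2)$. So a set of
true actions determines all values, and it yields a stable model iff
these values satisfy the constraints. In that case we call the set a
\emph{solution}. The network has \emph{range} $W$ if the limits $K$,
and the values under every set of actions, are at most $W$.

A \emph{partial choice} is a consistent set $A$ of literals over the
actions. \emph{Interval propagation} goes through the definitions once
and computes a lower bound for each constant. At a conditional
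increment it adds $c$ to the bound for $f_1$ if $p\in A$, and copies
that bound otherwise. At a maximum or minimum it takes the maximum or
minimum of the two bounds. It \emph{refutes} $A$ if some bound violates
a constraint. This is the simplest part of the reasoning used by
interval-based SMT solvers such as iSAT \citep{franzle07}.

The bounds computed are the values obtained by making all open actions
false, and values can only grow when actions are made true. Hence
interval propagation refutes $A$ iff no stable model satisfies $A$.

\begin{example}\label{ex:1}
A pump has two boosters, and its output passes through a valve. We
write the network by its completion, with $[p]$ equal to $1$ if $p$
holds and to $0$ otherwise:
\[
\begin{array}{ll}
 \mathit{Pump}_1=0+1\cdot[\mathit{Small}], \qquad&
 \mathit{Pump}_2=\mathit{Pump}_1+7\cdot[\mathit{Large}],\\
 \mathit{Valve}=0+9\cdot[\mathit{Open}], &
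 \mathit{Flow}=\min(\mathit{Pump}_2,\mathit{Valve}).
\end{array}
\]
The constraint is $\bot\ar\mathit{Flow}\ge7$. Interval propagation
refutes $\{\mathit{Large},\mathit{Open}\}$ without deciding
$\mathit{Small}$. In binary, the two possible values of
$\mathit{Pump}_2$ are $0111$ and $1000$, so none of these four bits
records the bound $\mathit{Pump}_2\ge7$.
\end{example}

\section{Grounding and Propagation}\label{sec:ground}

\subsection{Review of Propagation in Ground Programs}

A \emph{ground program} $\Pi$ is a finite set of propositional normal
rules and constraints. Its \emph{size} $|\Pi|$ is the total number of
its atoms, rules and occurrences of body literals. Its positive
dependency graph has an edge from the head of each rule to each
positive body atom. We write $\lambda(\Pi)$ for the largest number of
atoms in a strongly connected component of this graph. The program is
\emph{tight} if the graph is acyclic, and then $\lambda(\Pi)=1$.

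As in \citet{gebser12}, each rule body gets a propositional variable of
its own. The \emph{completion clauses} say that a body variable is
equivalent to the conjunction of the literals in the body, that an atom
is equivalent to the disjunction of the bodies of its rules, and that
the body of a constraint is false. \emph{Propagation} closes a set $A$
of literals under two operations.
\begin{itemize}
\item If $A$ contains the complements of all literals of a completion
  clause but one, add the remaining literal.
\item Call a set $U$ of atoms \emph{unfounded} if every rule with its
  head in $U$ has a positive body atom in $U$ or has the negation of
  its body variable in $A$. Add $\neg p$ for all $p$ in such a set.
\end{itemize}
Propagation \emph{refutes} $A$ if the closure contains a complementary
pair. Unit propagation on a set of clauses is covered by the tight
case, at linear cost: write each clause as a constraint, and make each
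atom $p$ free by the rules $p\ar\mathit{not}\ p'$ and
$p'\ar\mathit{not}\ p$.

A \emph{search refutation} of $A$ is a binary tree in which each inner
node branches on a literal and its complement, such that for each leaf
propagation refutes $A$ together with the literals on the path to that
leaf. This describes backtracking without learning, under any branching
heuristic.

\subsection{The Size of a Grounding}

We say that a ground program $\Pi$ is a \emph{grounding} of a counter
network $F$ if its atoms include the actions of $F$, and every solution
of $F$ is the set of actions in some stable model of $\Pi$. Nothing is
assumed about how $\Pi$ represents numbers or how it is computed. It
may even have stable models that do not come from $F$. Exact
translations are a special case.

For comparison we record the well-known upper bound given by the order
encoding \citep{tamura09,drescher10}.

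\begin{thm}\label{thm:upper}
A counter network with $n$ rules and range $W$ has a tight grounding of
size $O(nW)$ on which propagation refutes every partial choice that
interval propagation refutes.
\end{thm}

\begin{proof}
Make the actions free, and introduce atoms $\langle f\ge v\rangle$ for
$1\le v\le W$. In a body, omit $\langle f\ge v\rangle$ if $v\le0$.
The atoms $\langle 0\ge v\rangle$ have no rules. A conditional
increment gives the rules
$\langle f\ge v\rangle\ar\langle f_1\ge v\rangle$ and
$\langle f\ge v\rangle\ar\langle f_1\ge v-c\rangle,p$.
A maximum derives $\langle f\ge v\rangle$ from either of
$\langle f_1\ge v\rangle$ and $\langle f_2\ge v\rangle$, and a minimum
derives it from both together. A constraint becomes
$\bot\ar\langle f\ge K\rangle$. From a set of true actions, these
definite rules derive exactly the lower bounds on the resulting values,
and unit propagation fires them.
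\end{proof}

Our main theorem says that this cannot be improved by much.

\begin{thm}\label{thm:main}
For every $0<\varepsilon<1$ there is a constant $C$ with the following
property. For all sufficiently large $W$ and all $1\le T\le W$, there
are an explicit counter network $F$ with range $W$ and at most
$T(\log W)^C$ rules, and an explicit nonempty set $\cX$ of partial
choices, such that
\begin{itemize}
\item[(a)] interval propagation refutes every member of $\cX$;
\item[(b)] if $\Pi$ is a grounding of $F$, and propagation on $\Pi$
  refutes at least a fraction $1/\log W$ of the members of $\cX$, then
  \[
     \lambda(\Pi)\,|\Pi|\ >\ T\,W^{1-\varepsilon}.
  \]
\end{itemize}
\end{thm}

So a tight grounding as in (b) has size greater than
$TW^{1-\varepsilon}$, while Theorem~\ref{thm:upper} gives one of size
$O(TW(\log W)^C)$. Since $\lambda(\Pi)\le|\Pi|$, every grounding as in
(b) has size greater than $W^{(1-\varepsilon)/2}$.

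The next theorem bounds how far backtracking can make up for a small
grounding.

\begin{thm}\label{thm:search}
The same $F$ and $\cX$ satisfy the following. If $\Pi$ is a grounding
of $F$, and at least a fraction $1/\log W$ of the members of $\cX$ have
search refutations on $\Pi$ with at most $R$ leaves, then
\[
   \lambda(\Pi)\,|\Pi|\,(3|\Pi|)^{\log R}\ >\ T\,W^{1-\varepsilon}.
\]
\end{thm}

Let $T=1$, so that $F$ has length polynomial in $\log W$. For any
grounding of polynomial size, such as the binary encoding, the theorem
gives $R\ge W^{\Omega(1/\log\log W)}$. This is exponential in a fixed
positive power of the length of $F$.

\subsection{Turning Propagation into a Definite Program}

A \emph{binary definite program} $H$ is a finite set of propositional
rules without negation, each with an atom in the head and at most two
atoms in the body. By $\Cl_H(X)$ we denote the least set of atoms that
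includes $X$ and is closed under $H$. The following lemma adapts the
simulation of unit propagation by \citet{bessiere09}. The treatment of
search by nested lookahead is also standard \citep[see][]{gwynne14}.

\begin{lemma}\label{lem:horn}
For every ground program $\Pi$ and every $R\ge1$ there is a binary
definite program $H$ with $O(\lambda(\Pi)|\Pi|(3|\Pi|)^{\log R})$
atoms, including the atoms of $\Pi$ and an atom $\fail$, such that for
every set $X$ of atoms of $\Pi$:
\begin{itemize}
\item[(a)] if $X$ has a search refutation with at most $R$ leaves,
  then $\fail\in\Cl_H(X)$;
\item[(b)] if $X$ is included in a stable model of $\Pi$, then
  $\fail\notin\Cl_H(X)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first construct a program $H_0$ for propagation. Treat each literal
as an atom, and derive $\fail$ from each complementary pair. For a
clause of length $s$, use $O(s)$ auxiliary atoms for the conjunctions
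of the complements of its prefixes and suffixes. Each literal of the
clause is then derived from one prefix atom and one suffix atom.

Put $\lambda=\lambda(\Pi)$. For an atom $p$ whose rules are
$r_1,\dots,r_s$, add the fact $u(p,0)$, the rule
$\neg p\ar u(p,\lambda)$, and for $0\le i<\lambda$ the rules
\[
  u(p,i+1)\ar e(r_1,i),\dots,e(r_s,i),\qquad
  e(r_j,i)\ar\neg\mathit{body}(r_j),\qquad
  e(r_j,i)\ar u(p',i).
\]
Here $p'$ ranges over the positive body atoms of $r_j$ in the strongly
connected component of $p$. Split long bodies with auxiliary atoms.
Then $H_0$ has $O(\lambda|\Pi|)$ atoms.

The literals in any set closed under $H_0$ are closed under
propagation. This is clear for the first operation. Let $U$ be
unfounded, and consider the components from the bottom up. Once the
atoms of $U$ in lower components are false, so are the bodies in which
they occur positively. Induction on $i$ then yields $u(p,i)$ for all
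$p\in U$ in the current component, and hence $\neg p$.

Now let $I$ be a stable model, extended to body variables. Let $J_I$
be the closure of the literals true in $I$ under the rules of $H_0$
whose heads are neither literals nor $\fail$. The atoms of $I$ can be
ordered so that each has a rule with a true body whose positive atoms
come earlier. If $p$ is the $j$th atom of its component in this order,
then $u(p,i)\notin J_I$ for all $i\ge j$, by induction on $i$. Also,
$I$ satisfies the completion clauses. So $J_I$ is closed under all of
$H_0$, and it does not contain $\fail$.

Let $d=\lfloor\log R\rfloor$. The program $H$ has a copy of $H_0$ for
each sequence $\sigma$ of at most $d$ literals, and the copy for the
empty sequence is $H_0$ itself. There are at most $(3|\Pi|)^d$ copies.
For $|\sigma|<d$ and all literals $\ell,\ell'$, we add
\[
   \ell^{\sigma\ell},\qquad
   (\ell')^{\sigma\ell}\ar(\ell')^{\sigma},\qquad
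   \bar\ell^{\,\sigma}\ar\fail^{\sigma\ell},
\]
where superscripts name copies and $\bar\ell$ is the complement of
$\ell$.

For (a), suppose that the literals derived in copy $\sigma$ include a
set that has a search refutation with $R'<2^{d-|\sigma|+1}$ leaves. We
show by induction on $R'$ that $\fail^\sigma$ is derived. The case
$R'=1$ was proved above. Otherwise $|\sigma|<d$, and one branch at the
root, say that of $\ell$, has at most $R'/2$ leaves. So
$\fail^{\sigma\ell}$ and $\bar\ell^{\,\sigma}$ are derived, and the
induction hypothesis applies to the other branch in copy $\sigma$.

For (b), take $J_I$ in each copy $\sigma$ whose literals all hold in
$I$, and take all atoms in the other copies. This set is closed under
$H$, includes $X$ and does not contain $\fail$.
\end{proof}

\section{The Hard Programs}\label{sec:hard}

\subsection{Construction}

Fix $\varepsilon$ and put $\gamma=\lceil450/\varepsilon\rceil$. From
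now on $W$ is sufficiently large in terms of $\varepsilon$, and
implicit constants may depend on $\varepsilon$. Let $k$ be the largest
integer with $4k^22^k\le W$, and put
\[
\begin{array}{c}
  M=2^k,\qquad N=k^4,\qquad m=k^\gamma,\qquad
  w=2\lceil 8k/\log m\rceil,\qquad L=w+1,\\[3pt]
  B=4M(L+1),\qquad K=(L+1)B+2LM+1.
\end{array}
\]
Then
\begin{equation}\label{eq:par}
  W\le 8(k+1)^2M\le M^2,\qquad 2\le w\le k-3,\qquad
  m^{w/4}\ge M^4,\qquad k^w\le k^2M^{16/\gamma}.
\end{equation}

The network $F$ consists of $T$ disjoint copies of one network, which
we call \emph{stages}. A stage is built on a set of \emph{blocks},
arranged in layers $0,\dots,L$. Layer $0$ has a single block, the
\emph{root} $\rho$. Every other layer has $N$ blocks. A block $v$ has
$m$ \emph{positions} $(v,1),\dots,(v,m)$. The \emph{targets} of a block
before layer $L$ are the blocks of the next layer. The targets of a
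block in layer $L$ are the numbers $0,\dots,k$, which we call
\emph{exits}.

There is a \emph{link} from each position before layer $L$ to each
position in the next layer, and from each position in layer $L$ to each
exit. Every link $e$ has its own $k+3$ actions: \emph{digit} actions of
weights $1,2,4,\dots,2^{k+1}$, and a \emph{bonus} action of weight $B$.
Let $\wt(e)$ be the total weight of the true actions of $e$. The digit
actions can represent any integer in $[0,4M)$. The stage computes
\[
\begin{array}{rcll}
 \Val(v,i)&=&\min_j\ \wt\big((v,i),j\big)
     &\text{in layer $L$,}\\[3pt]
 \Val(v,i)&=&\min_u\ \max_{i'}\
     \big(\Val(u,i')+\wt((v,i),(u,i'))\big)\quad
     &\text{in the other layers,}\\[3pt]
 \Out&=&\max_i\ \Val(\rho,i),
\end{array}
\]
where $j$ and $u$ range over the targets of $v$. Its constraint is
$\bot\ar\Out\ge K$.

Adding $\wt(e)$ takes $k+3$ conditional increments, so a stage is a
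counter network with $O(k^{2\gamma+10})$ rules. A path from the root to
an exit has $L+1$ links. Hence $K$ and all values are at most
$(L+2)B\le4k^2M\le W$.

\subsection{Conflicts and Solutions}

We define two families of sets of actions of a stage.

A \emph{selection} $x$ is a set that contains one position of each
block. A \emph{labeling} $a$ assigns an integer $a_v\in[0,M)$ to each
block $v$, with $a_\rho=0$. For a target $u$ that is a block, and for
an exit $j$, put
\[
  \alpha(v,u)=2M+a_v-a_u,\qquad
  \alpha(v,j)=2^j\big(\lfloor a_v/2^j\rfloor+1\big).
\]
The set $X(x,a)$ uses the links that go from a position in $x$ to a
position in $x$ or to an exit. For such a link, going from block $v$ to
target $o$, it contains the bonus action and the digit actions that
represent $\alpha(v,o)$. It contains no other action.

A \emph{table} $y$ assigns to each position $(v,i)$ a target of $v$ or
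the symbol $\off$. Positions of the root are never assigned $\off$. A
position that is assigned a target is \emph{on}. Let $\Omega$ be the
set of pairs $(y,b)$ in which $y$ is a table and $b$ assigns an integer
$b_v\in[0,2M)$ to each block $v$, with $b_\rho=0$. Put
\[
  \beta(v,u)=2M+b_v-b_u,\qquad
  \beta(v,j)=2^j\lfloor b_v/2^j\rfloor.
\]
A link from $(v,i)$ is \emph{chosen} if $(v,i)$ is on and the link goes
to the target $o=y(v,i)$, that is, to the exit $o$ or to a position of
the block $o$. For a chosen link, the set $Y(y,b)$ contains exactly the
digit actions that represent $\beta(v,o)$, and it contains the bonus
action unless the link ends at a position that is off. For every other
link it contains all actions.

\begin{lemma}\label{lem:xy}
If the true actions of a stage are $X(x,a)$, then $\Out\ge K$. If they
are $Y(y,b)$, then $\Out<K$.
\end{lemma}

\begin{proof}
For $X(x,a)$, take the position in $x$ at each maximum and a minimizing
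target at each minimum. This gives a path whose weight is at most
$\Out$. If it leaves the block $v$ of layer $L$ by exit $j$, its weight
is
\[
   (L+1)B+2LM-a_v+\alpha(v,j)\ \ge\ K,
\]
because $\alpha(v,j)>a_v$.

For $Y(y,b)$, take a maximizing position at each maximum. At each
minimum follow $y$ if the position is on, and take any target
otherwise. This gives a path whose weight is at least $\Out$. If all
its positions are on, its weight is $(L+1)B+2LM-b_v+\beta(v,j)<K$,
because $\beta(v,j)\le b_v$. Otherwise the link into the first position
that is off has no bonus, and the weight is less than
$LB+4M(L+1)=(L+1)B<K$.
\end{proof}

Let $X_t(x,a)$ be the copy of $X(x,a)$ in stage $t$. We regard it as
the partial choice that makes these actions true and leaves all others
open, and we let $\cX$ be the set of all $X_t(x,a)$. Different triples
$(t,x,a)$ give different members of $\cX$. For
$\omega=(\omega_1,\dots,\omega_T)\in\Omega^T$, let $Y(\omega)$ consist
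of the copy of $Y(\omega_t)$ in each stage $t$. By Lemma~\ref{lem:xy},
Theorem~\ref{thm:main}(a) holds and every $Y(\omega)$ is a solution of
$F$.

The remaining claims follow from a bound on definite programs.

\begin{thm}\label{thm:definite}
Let $H$ be a binary definite program with $S\le TM^{1-\varepsilon/2}$
atoms, including $\fail$ and the actions of $F$. If
$\fail\notin\Cl_H(Y(\omega))$ for all $\omega\in\Omega^T$, then
$\fail\in\Cl_H(X)$ for less than a fraction $1/\log W$ of the sets
$X\in\cX$.
\end{thm}

\begin{proof}[Proof of Theorems~\ref{thm:main}(b) and~\ref{thm:search}]
Suppose that $\lambda(\Pi)|\Pi|(3|\Pi|)^{\log R}\le TW^{1-\varepsilon}$.
The program $H$ from Lemma~\ref{lem:horn} has $O(TW^{1-\varepsilon})$
atoms, which is at most $TM^{1-\varepsilon/2}$ by~\eqref{eq:par}. Each
$Y(\omega)$ is included in a stable model of $\Pi$, so
Theorem~\ref{thm:definite} applies. Hence less than a fraction
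$1/\log W$ of $\cX$ has search refutations with at most $R$ leaves.
This proves Theorem~\ref{thm:search}, and Theorem~\ref{thm:main}(b) is
the case $R=1$.
\end{proof}

\section{The Lower Bound for Definite Programs}\label{sec:proof}

This section proves Theorem~\ref{thm:definite}. The idea is as follows.
The digits of $X(x,a)$ and $Y(y,b)$ agree along a path as long as the
offset $b_v-a_v$ stays constant. The offset is zero at the root, but
agreement at an exit requires it to be positive. We approximate each
atom of $H$ by conditions on at most $w$ positions, which is too few to
cover a whole path. On a piece of a path that is detached from the
root, the offset can usually be raised from zero to a positive number
without the atom noticing. Up to small factors, one atom can prevent
this for only one labeling in $M$ and in only one stage. So about $TM$
atoms are needed.

Fix $H$ as in the theorem. All probabilities are uniform on the sets in
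question. Put $q=N+1$ and $\kappa=k^{10}$. The entries of a random
table are independent, and each takes at most $q$ values.

\subsection{Cells}

A \emph{term} is a set of at most $w$ positions of a stage that lie in
distinct blocks. Given $G\subseteq\Omega^T$, a \emph{cell} of $G$
\emph{for stage} $t$ is a set of the form
\begin{equation}\label{eq:cell}
  \big\{\omega\in G\ :\ g\notin\Cl_H(Y(\omega)),\ \
      \omega_t=(y,b)\text{ with } y|_\tau=\eta\text{ and } b|_E=\zeta\big\}.
\end{equation}
Here $g$ is an atom of $H$, $\tau$ is a term, $E$ is a set of at most
$k^2$ nonroot blocks, and $\eta$ and $\zeta$ are possible restrictions
of $y$ and $b$. Let $\Lambda$ be the number of indices
$(g,t,\tau,\eta,E,\zeta)$. There are fewer than $k^5$ blocks, and
$T\le M^2$ and $S\le M^3$. Hence
\[
  \Lambda\le M^5\,(k^5mq)^w\,(2Mk^5)^{k^2}=2^{O(k^3)}.
\]
Put $\theta=1/(2\Lambda)$, so that $\ln(1/\theta)=O(k^3)$.

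Start with $G=\Omega^T$. As long as some cell is nonempty and has
probability less than $\theta$ in $\Omega^T$, remove it from $G$. An
empty cell stays empty, so each index is used at most once, and at most
half of $\Omega^T$ is removed. We fix the resulting $G$. It is
nonempty, and
\begin{equation}\label{eq:dense}
  \text{every nonempty cell has probability at least $\theta$ in $\Omega^T$.}
\end{equation}
Note that $G$ does not depend on any selection $x$ or labeling $a$.

For a cell $Q$ for stage $t$ and a nonroot block $u$, let $V_u(Q)$ be
the set of values of $b_u$ in the $t$th components of the members of
$Q$. Call a labeling $a$ \emph{generic} if, for every nonempty cell
$Q$, every integer $d\in[0,M]$ and each of the layers $1,\dots,L$, at
least $N/8$ blocks $u$ of that layer satisfy $a_u+d\in V_u(Q)$.

\begin{lemma}\label{lem:generic}
A random labeling is generic with probability at least $1-1/M$.
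\end{lemma}

\begin{proof}
Fix $Q$, $d$ and a layer. By~\eqref{eq:dense}, the product of
$|V_u(Q)|/(2M)$ over the blocks of the layer is at least $\theta$. So
only $O(k^3)$ of them have $|V_u(Q)|<3M/2$, and at least $N/2$ blocks
remain. For each remaining block, $V_u(Q)$ omits at most $M/2$ integers
of $[0,2M)$, so $a_u+d\in V_u(Q)$ with probability at least $1/2$.
These events are independent. By Hoeffding's inequality, fewer than
$N/8$ of them occur with probability at most $e^{-N/16}$. Since
$N=k^4$, a union bound over the $2^{O(k^3)}$ choices proves the lemma.
\end{proof}

For an atom $g$, let $Q_g=\{\omega\in G: g\notin\Cl_H(Y(\omega))\}$.
This is a cell. Let $Q_{g,t}\subseteq\Omega$ be its projection to
component $t$, and put $\xi_{g,t}=1-|Q_{g,t}|/|\Omega|$. If $Q_g$ is
nonempty, then $\prod_t(1-\xi_{g,t})\ge\theta$, and therefore
\begin{equation}\label{eq:stages}
   \sum_{t=1}^T\xi_{g,t}\ \le\ \ln(1/\theta).
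\end{equation}

\subsection{Terms that Force an Atom}

The notions in this subsection are relative to a stage $t$ and a
labeling $a$. The \emph{offset} of a block $v$ under $(y,b)\in\Omega$
is $b_v-a_v$. We say that $(y,b)$ \emph{fits} a term $\tau$ if every
position $(v,i)\in\tau$ that is on, with target $o=y(v,i)$, satisfies
\begin{itemize}
\item[(F1)] $\alpha(v,o)=\beta(v,o)$;
\item[(F2)] if $o$ is a block that has a position in $\tau$, then that
  position is on;
\item[(F3)] $0\le b_v-a_v\le M$.
\end{itemize}
A term \emph{forces} an atom $g$ if no member of $Q_{g,t}$ fits it.

\begin{lemma}\label{lem:force}
\begin{itemize}
\item[(a)] If $\tau$ forces $g$, then so does every term that includes
  $\tau$.
\item[(b)] If $\tau$ forces all body atoms of a rule of $H$, then it
  forces the head.
\item[(c)] Every action in $X_t(x,a)$ is forced by a term included in
  $x$.
\item[(d)] The empty term does not force $\fail$.
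\end{itemize}
\end{lemma}

\begin{proof}
(a) A pair that fits a term fits its subsets.

(b) If $h$ is the head, then $Q_h$ is included in the union of the sets
$Q_g$ for the body atoms $g$.

(c) Let the action $p$ belong to the link $e$, and let
$\tau\subseteq x$ consist of the one or two positions of $e$. Suppose
that $(y,b)$ fits $\tau$. If $e$ is not chosen, then $p\in Y(y,b)$ by
definition. If $e$ is chosen, then $p\in Y(y,b)$ by (F1) for a digit
action and by (F2) for the bonus action. So $(y,b)\notin Q_{p,t}$.

(d) Every pair fits the empty term, and $Q_{\fail}=G$ is nonempty.
\end{proof}

Suppose that $(y,b)$ fits $\tau$. Form a graph with an arc from $v$ to
$y(v,i)$ for each position $(v,i)\in\tau$ that is on and lies before
layer $L$. Its nodes are the root, the blocks of the positions of
$\tau$ that are on, and the heads of the arcs. Let $D$ be the set of
its nonroot nodes, so that $|D|\le2w$. The graph depends only on $\tau$
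and $y|_\tau$, and conditions (F1)--(F3) depend only on $y|_\tau$,
$a|_D$ and $b|_D$.

Each node has at most one outgoing arc, and the arcs go from one layer
to the next. So each connected component has exactly one node without
an outgoing arc, which we call its \emph{end}. By (F2) there are two
cases. The component is \emph{closed} if its end lies in layer $L$ and
has a position in $\tau$, which is then assigned an exit. It is
\emph{open} if its end has no position in $\tau$. The component of the
root is open, and its end lies before layer $L$, because
$|\tau|\le w<L$.

On an arc, (F1) says that the two offsets are equal. So each component
has a single offset, and this offset lies in $[0,M]$. It is zero on the
component of the root. At an exit $j$, (F1) says that
\begin{equation}\label{eq:exit}
   \lfloor b_v/2^j\rfloor=\lfloor a_v/2^j\rfloor+1.
\end{equation}
So a closed component has positive offset. Conversely,
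\begin{equation}\label{eq:hasexit}
  \text{if $1\le b_v-a_v\le M$, then \eqref{eq:exit} holds for some exit $j$.}
\end{equation}
Indeed, the differences $d_j=\lfloor b_v/2^j\rfloor-\lfloor a_v/2^j\rfloor$
satisfy $d_0\ge1$ and $d_k\le1$, and $d_j\ge2$ implies $d_{j+1}\ge1$.

A node is \emph{loose} if it has offset zero and is not in the
component of the root. We say that $(y,b)$ fits $\tau$ \emph{strictly}
if it fits $\tau$ and there are no loose nodes. A term is
\emph{critical} for $g$ if some member of $Q_{g,t}$ fits it, but no
member of $Q_{g,t}$ fits it strictly.

\subsection{Critical Terms Are Rare}

The next lemma is the source of the product $TM$ in the lower bound.

\begin{lemma}\label{lem:critical}
For random $(t,x,a)$, the probability that $x$ includes a term that is
critical for some atom is at most $k^{32}M^{-1/\gamma}$.
\end{lemma}

\begin{proof}
Fix an atom $g$, a stage $t$, a term $\tau$ and a restriction $\eta$ of
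a table to $\tau$. These determine the graph and the set $D$. Fix also
a nonempty set $C\subseteq D$, with indicator vector $\one_C$. Let $Z$
be the set of restrictions $a|_D$ such that, relative to $a$,
\begin{itemize}
\item[(i)] some $(y,b)\in Q_{g,t}$ with $y|_\tau=\eta$ fits $\tau$ and
  has $C$ as its set of loose nodes;
\item[(ii)] no $(y,b)\in Q_{g,t}$ with $y|_\tau=\eta$ fits $\tau$
  strictly.
\end{itemize}
If $\tau$ is critical for $g$, then $a|_D\in Z$ for some $\eta$ and
$C$. We bound $|Z|$, assuming that $Z$ is nonempty. Then $\eta$
satisfies (F2), and $C$ is a union of open components other than that
of the root.

Define $\Delta\in\mathbb{Z}^D$ as follows. It is $0$ on $C$ and on the
component of the root, $1$ on the other open components, and $2^j$ on a
closed component with exit $j$. Consider the $M$ translates
\[
    Z+\Delta+s\one_C\qquad(s=1,\dots,M),
\]
all of which lie in $[0,2M)^D$.

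First, the translates are pairwise disjoint. Otherwise $Z$ contains
some $a$ and $a'=a+s\one_C$ with $1\le s<M$. Take a pair $(y,b)$ that
witnesses (i) for $a'$. Relative to $a$, it has offset $s$ on $C$.
Outside $C$, and in particular on all closed components, $a$ agrees
with $a'$. So this pair fits $\tau$ strictly relative to $a$, contrary
to (ii).

Second, if $y|_\tau=\eta$ and $b|_D$ lies in one of the translates,
then $(y,b)\notin Q_{g,t}$. To see this, let $b|_D=a+\Delta+s\one_C$
with $a\in Z$. Relative to $a$, the offset is constant on each
component. It is zero on the component of the root and lies in $[1,M]$
on the others. On a closed component with exit $j$ it is $2^j$, which
gives~\eqref{eq:exit}. So $(y,b)$ fits $\tau$ strictly, and (ii)
applies.

The two facts give $\xi_{g,t}\ge q^{-w}M|Z|(2M)^{-|D|}$. Hence
\[
   \Pr_a[\,a|_D\in Z\,]=\frac{|Z|}{M^{|D|}}
      \le\frac{(4q)^w\,\xi_{g,t}}{M}.
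\]
There are at most $(4q)^w$ choices of $\eta$ and $C$. So $\tau$ is
critical for $g$ in stage $t$ with probability at most
$(4q)^{2w}\xi_{g,t}/M$.

The event $\tau\subseteq x$ is independent of $(t,a)$ and has
probability $m^{-|\tau|}$. The sum of $m^{-|\tau|}$ over all terms is
the number of sets of at most $w$ blocks, which is at most $k^{5w}$.
Also $(4q)^2k^5\le k^{14}$. If $Q_g$ is empty, no term is critical for
$g$. For the other atoms we average over $t$ using~\eqref{eq:stages}.
By~\eqref{eq:par}, the probability in the lemma is at most
\[
   \frac{S\,k^{14w}\ln(1/\theta)}{TM}
   \ \le\ k^{28}\,M^{224/\gamma-\varepsilon/2}\,\ln(1/\theta)
   \ \le\ k^{32}M^{-1/\gamma},
\]
since $225/\gamma\le\varepsilon/2$.
\end{proof}

\subsection{There Are Few Minimal Terms}

A nonempty family $\cP$ of sets of the same size $r\ge1$ is
\emph{spread} if each set $J$ is included in at most
$\kappa^{-|J|}|\cP|$ of its members.

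We use Janson's inequality in the following form
\citep[Theorem~2.14]{janson00}. Let a random set contain each element
of a finite set independently with probability $\pi$, and let $\cP'$ be
a nonempty family of nonempty subsets. Put
$\mu=\sum_{P\in\cP'}\pi^{|P|}$, and let $\nu$ be the sum of
$\pi^{|P\cup P'|}$ over the ordered pairs of intersecting members of
$\cP'$, including pairs with $P=P'$. Then the random set includes no
member of $\cP'$ with probability at most $\exp(-\mu^2/(2\nu))$.

\begin{lemma}\label{lem:spread}
Fix a stage $t$ and a generic labeling $a$. Let $\tau$ be a term that
is not critical for $g$. Let $\cP$ be a spread family of sets of
positions disjoint from $\tau$, such that $\tau\cup P$ is a term that
forces $g$ for every $P\in\cP$. Then $\tau$ forces $g$.
\end{lemma}

\begin{proof}
Suppose not. Since $\tau$ is not critical, some $(y,b)\in Q_{g,t}$
fits it strictly. We will find a member of $Q_{g,t}$ that fits some
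$\tau\cup P$.

\emph{Extending the open components.}
Call a block \emph{heavy} if more than half of the members of $\cP$
have a position in it. There are fewer than $2w$ heavy blocks. Start
with the cell~\eqref{eq:cell} given by $g$, $t$, $\tau$,
$\eta=y|_\tau$, $E=D$ and $\zeta=b|_D$. It is nonempty.

Consider each open component in turn. Let $d$ be its offset and let
$u_l$, in layer $l$, be its end. We choose blocks $u_{l+1},\dots,u_L$
in the following layers, one at a time. If $Q$ is the current cell,
choose a block $u$ in the required layer that is not in $E$, has no
position in $\tau$, is not heavy, and satisfies $a_u+d\in V_u(Q)$. This
is possible because $a$ is generic and $N/8>k^2+3w$. Add $u$ to $E$
and put $\zeta(u)=a_u+d$. The new cell is again nonempty. There are at
most $w+1$ open components, so $|E|\le2w+(w+1)L\le k^2$ throughout.

We obtain a nonempty cell $Q$ and disjoint paths $u_l,\dots,u_L$, one
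for each open component. For every member of $Q$, each path has the
offset of its component. Let $u^*$ be the last block on the path for
the component of the root. That component ends before layer $L$, so
$u^*$ is one of the newly chosen blocks. In particular it is not heavy
and is not a node of the original graph.

\emph{A plan for the table.}
For each block $v$ without a position in $\tau$ we define a symbol
$z(v)$. On each path put $z(u_i)=u_{i+1}$ for $i<L$. If the path does
not end in $u^*$, its offset lies in $[1,M]$ by strictness, and we let
$z(u_L)$ be an exit given by~\eqref{eq:hasexit}. Put $z(v)=\off$ for
$v=u^*$ and for the blocks on no path. If the root has no position in
$\tau$, it is the first block of a path, so $z(\rho)\ne\off$. Thus
$z(v)$ is always an allowed table entry for the positions of $v$.

\emph{Following the plan on a member of $\cP$.}
Let $\cP'$ consist of the members of $\cP$ with no position in $u^*$.
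Then $|\cP'|\ge|\cP|/2$, so each set $J$ is included in at most
$2\kappa^{-|J|}|\cP'|$ members of $\cP'$. Let $r\le w$ be the size of
the members, and take $\pi=1/q$ in Janson's inequality. Grouping the
pairs by their intersection gives
\[
   \nu\ \le\ 2\mu^2\sum_{j=1}^r\binom rj\Big(\frac q\kappa\Big)^j
      \ \le\ \mu^2\,\frac{4qw}{\kappa}.
\]
For a random table $y'$, the events $y'(v,i)=z(v)$ are independent, and
each has probability at least $1/q$. Raising these probabilities above
$1/q$ only helps. So the probability that $y'$ agrees with $z$ on no
member of $\cP'$ is at most
\[
   \exp\big(-\kappa/(8qw)\big)\ \le\ \exp(-k^5/16)\ <\ \theta.
\]
By~\eqref{eq:dense}, some member of $Q$ has a $t$th component $(y',b')$
for which this does not happen. So $(y',b')\in Q_{g,t}$, and there is
$P\in\cP'$ with $y'(v,i)=z(v)$ for all $(v,i)\in P$.

\emph{The pair $(y',b')$ fits $\tau\cup P$.}
Consider a position of $\tau$ that is on. Conditions (F1) and (F3) hold
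because $y'|_\tau=y|_\tau$ and $b'|_D=b|_D$. If its target has a
position in $\tau$, that position is on, as before. If its target has a
position in $P$, then the target is the end of an open component. Such
a block lies on a path and differs from $u^*$, so that position is on.

Now consider a position $(v,i)\in P$ that is on. Then $v$ lies on a
path, so (F3) holds. If its target is an exit, (F1) holds by the choice
of $z$. Otherwise its target is the next block $u$ of the path, which
has the same offset, and (F1) holds again. The block $u$ has no
position in $\tau$. If it has one in $P$, then $u\ne u^*$, and that
position is on. So (F2) holds.

This contradicts the assumption that $\tau\cup P$ forces $g$.
\end{proof}

Call a term \emph{basic} for $g$ if it is minimal among the terms that
force $g$, and none of its subsets is critical for $g$.

\begin{lemma}\label{lem:count}
Fix a stage and a generic labeling. For every atom $g$ and every
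$r\ge1$, there are at most $\kappa^r$ basic terms of size $r$ for $g$.
\end{lemma}

\begin{proof}
Suppose that the family $\mathcal B$ of these terms has more than
$\kappa^r$ members. Let $\tau$ be a maximal set that is included in at
least $\kappa^{-|\tau|}|\mathcal B|$ members of $\mathcal B$. Such a
set exists because the empty set qualifies. We have $|\tau|<r$, since a
set of size $r$ is included in at most one member. By maximality, the
family
$\{\tau'\setminus\tau:\tau\subseteq\tau'\in\mathcal B\}$ is spread. As
a subset of a basic term, $\tau$ is not critical for $g$. By
Lemma~\ref{lem:spread} it forces $g$, contrary to the minimality of the
members of $\mathcal B$ that include it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:definite}}

Choose $(t,x,a)$ at random, and consider four events:
\begin{enumerate}
\item $a$ is not generic;
\item $x$ includes a term that is critical for some atom;
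\item $a$ is generic, and $x$ includes a basic term of size greater
  than $w/2$ for some atom;
\item $a$ is generic, and $x$ includes a nonempty basic term for
  $\fail$.
\end{enumerate}
By Lemmas~\ref{lem:generic} and~\ref{lem:critical}, the first two have
probabilities at most $1/M$ and $k^{32}M^{-1/\gamma}$. Since
$\kappa/m\le m^{-1/2}$, Lemma~\ref{lem:count} and~\eqref{eq:par} bound
the probability of the third by
\[
   S\sum_{r>w/2}(\kappa/m)^r\ \le\ M^3\,m^{-w/4}\ \le\ 1/M,
\]
and that of the fourth by $\sum_{r\ge1}(\kappa/m)^r\le2k^{-10}$. The
sum of the four bounds is less than $1/(2k)\le1/\log W$.

It remains to show that $\fail\notin\Cl_H(X_t(x,a))$ when none of the
events occurs. In that case, every term included in $x$ that forces an
atom $g$ includes a basic term for $g$, and this basic term has size at
most $w/2$.

We claim that every atom in $\Cl_H(X_t(x,a))$ is forced by a term
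included in $x$. For the actions in $X_t(x,a)$ this is
Lemma~\ref{lem:force}(c). Suppose that it holds for the body atoms of a
rule. Choose for each of these at most two atoms a basic term included
in $x$. Their union has size at most $w$ and is included in $x$, so it
is a term. It forces the head by Lemma~\ref{lem:force}(a) and~(b). This
proves the claim.

If $\fail$ were derived, then $x$ would include a basic term for
$\fail$. This term is nonempty by Lemma~\ref{lem:force}(d), so the
fourth event would occur. \qed

\section{Comparison with Other Work}\label{sec:comparison}

\subsection{Encodings of Constraints}

The closest earlier result is due to \citet{bessiere09}. They show that
a consistency checker has a clausal decomposition of polynomial size
iff it has monotone circuits of polynomial size. They conclude from the
lower bound for perfect matching that domain consistency for
\textsc{AllDifferent} has no such decomposition. There the difficulty
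comes from matching inside a global constraint, and the value domains
are small. In a counter network each definition is easy to propagate,
and Theorem~\ref{thm:upper} gives a small grounding whenever the values
are small. Theorem~\ref{thm:main} thus isolates the cost of the value
domain itself, which is the cost that ASPMT was designed to avoid.

\citet{bordeaux11} show that computing the fixpoint of integer bound
propagation is NP-hard. In their setting propagation may itself run for
a number of rounds that grows with the domains. In ours it takes one
pass, and the lower bound is unconditional.

Lazy clause generation \citep{ohrimenko09} and the third version of
\textsc{clingcon} \citep{banbara17} create the atoms and clauses of the
order encoding on demand. Theorem~\ref{thm:main} gives a justification
for this design. In the worst case, no clause set prepared in advance
can do the same work with substantially fewer literals than the whole
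order encoding.

\subsection{Monotone Circuits}

A counter network is a monotone real circuit in the sense of
\citet{pudlak97}, and a monotone Boolean circuit can be read as a
binary definite program. For $T=1$, Theorem~\ref{thm:definite}
therefore gives an explicit function of $n$ variables that has monotone
real circuits of size $O(n)$ and requires monotone Boolean circuits of
size $2^{n^{\Omega(1)}}$. \citet{rosenbloom97} separated the two models
by a counting argument, and \citet{rezende20} gave an explicit
separation for formulas. Lower bound theorems that hold equally for
real circuits, such as those of \citet{pudlak97} and \citet{garg18},
cannot be applied directly to counter networks.

The proof uses several known ideas. Its outline is the approximation
method \citep{razborov85,alon87}, with the robust sunflowers of
\citet{rossman14} and spread families as in \citet{alweiss21}.
Selections and tables form an index gadget, as in lifting theorems
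\citep{raz99,garg18,lovett22}, where small sets are also removed in
advance. The layered pointers resemble the colored local search
principle of \citet{krajicek07}. Using equalities between numbers to
tell real from Boolean computation is an idea of \citet{rezende20}. The
step specific to this paper is the treatment of offsets, in particular
the disjoint translates in Lemma~\ref{lem:critical}, which give the
nearly optimal dependence on both $W$ and $T$.

\section{Conclusion}

We showed that there are tight ASPMT programs for which grounding must
pay almost the full size of the value domain in every stage, if the
ground program is tight and is to retain the conflicts found by one
pass of interval propagation. In this sense the advantage of leaving
numeric functions to a theory solver cannot be recovered by a better
encoding. For nontight ground programs the cost remains at least a
fixed power of the domain size. We do not know whether the factor
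$\lambda(\Pi)$ in Theorem~\ref{thm:main} can be removed.

\end{document}
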